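# THE TRUNCATED NEWTON-CG ALGORITHM AS A NASH–MOSER SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash–Moser iterations compensate a loss of derivatives by inserting smoothing operators into Newton's method. This paper shows that early termination of conjugate gradients can take the place of these operators. The method is Hanke's truncated Newton-CG algorithm with backtracking and a fixed tolerance. No tangential cone condition is imposed. Instead, the derivative and its adjoint satisfy tame estimates in Hilbert scales, the linearization gains $b$ derivatives, and its inversion loses $d<2b$ derivatives. If $F'(a)F'(a)^*$ has a tame inverse near the initial guess, the algorithm constructs a solution whenever the initial residual is sufficiently smooth and small. If a solution is given, invertibility is needed at that point only. For sufficiently smooth and small initial errors the discrepancy principle then yields the optimal order of accuracy, without saturation. In the latter result the factor two is sharp: for $d>2b$ and tolerances of at least $3/4$ there is an example without any Hölder rate. The theory applies to the identification of a smooth periodic transmissivity in the plane from one steady state with Diophantine mean flux.

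**Key words.** Nonlinear ill-posed problems, inexact Newton method, conjugate gradient method, Nash–Moser theorem, small divisors, convergence rates.

**AMS subject classifications.** 65J15, 65J20, 58C15

## 1. Introduction.

Consider a nonlinear equation between real Hilbert spaces,
$$F(a)=u,\qquad F:\mathcal D(F)\subset\mathcal X\to\mathcal Y,\tag{1.1}$$
whose linearization has no bounded inverse. The right-hand side may be known only through data $u^\delta$ with $\|u^\delta-u\|\le\delta$.

An example is steady ground water flow in a periodic plane medium,
$$\operatorname{div}(a\nabla U)=0,\qquad U(x)=g\cdot x+u(x),\qquad a,\,u\ \text{periodic}.\tag{1.2}$$
Recovering $a$ from $u$ requires an integration along stream lines which wind around a torus. If their mean direction is Diophantine, the linearized problem can be inverted with a finite loss of derivatives. If it is rational, the linearization has an infinite-dimensional null space. Coefficients of the second kind occur in every neighborhood of a given one.

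The truncated Newton-CG algorithm of Hanke [8] applies conjugate gradients to each Newton equation until the residual has dropped by a fixed factor. Its convergence theory [8, 15] presupposes a solution, and a tangential cone condition such as
$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|\le C\|\tilde a-a\|\,\|F(\tilde a)-F(a)\|.\tag{1.3}$$
Rieder [20] obtained rates below the optimal order. Optimal rates were proved by Hanke [9] and Jin [13] for linear inner methods. The hypotheses of these three papers force all $F'(a)$ to have the same null space, and hence exclude (1.2). Methods of iteratively regularized Gauss–Newton type need only a Lipschitz continuous derivative and a source condition [2, 14]. They, however, anchor every step at the initial guess and use a prescribed sequence of regularization parameters.

In analysis, the standard remedy for a loss of derivatives is the method of Nash [18] and Moser [17]; see Hamilton [6]. It relies on *tame* estimates, in which high norms enter linearly, and on a tuned sequence of smoothing operators or regularized linear problems. Jerome [12] has used such smoothing in numerical Newton methods. Ekeland [4] has given a variational approach which avoids Newton's method.

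The present paper shows that the truncated Newton-CG algorithm, as it stands, is a Nash–Moser scheme. Suppose that the derivative and its adjoint are tame, that the linearization gains $b$ derivatives, and that its inversion loses $d<2b$.

- If $F'(a)F'(a)^*$ has a tame inverse near the initial guess, the algorithm constructs a solution for every sufficiently smooth and small initial residual (Theorem 4.1). With a sufficiently strong Sobolev norm in $\mathcal X$, this covers the Nash–Moser inverse function theorem on closed manifolds whenever the transposes of $F'(a)$ and $F'(a)^{-1}$ are smooth tame, too (Corollary 4.2).
- If a solution is given, invertibility at this one point suffices. For small initial errors of sufficiently high smoothness $s$, the discrepancy principle gives the optimal order $\delta^{s/(s+d)}$ (Theorem 5.1).
- For $d>2b$ the latter statement is false, at least for tolerances $\rho\ge3/4$: smooth and arbitrarily small initial errors need not give any Hölder rate (Theorem 6.1).

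For (1.2) with a smooth coefficient, almost every $g$, and a smooth, sufficiently good initial guess, the error is $O(\delta^{1-\epsilon})$ after $O(\delta^{-\epsilon})$ elliptic solves, for every $\epsilon>0$ (Theorem 7.1). The algorithm is never told $b$, $d$ or $s$, and it uses $F$, $F'$ and $F'^*$ only.

## 2. The algorithm.

Fix $0<\rho<1$ and $\tau>1/\rho$. Given $a_n$, put
$$y_n=u^\delta-F(a_n),\qquad \Delta_n=\|y_n\|,\qquad T_n=F'(a_n).$$
The outer iteration ends at the first index $n=n(\delta)$ with $\Delta_n\le\tau\delta$. Until then, CGNE is applied to $T=T_n$ and $y=y_n$. It starts from $x_0=0$, $r_0=w_0=y$, $\sigma_0=1$, and computes
$$\begin{aligned}
\alpha_k&=\|T^*r_k\|^2/\|TT^*w_k\|^2,& x_{k+1}&=x_k+\alpha_kT^*w_k,& r_{k+1}&=y-Tx_{k+1},\\
\beta_k&=\|T^*r_{k+1}\|^2/\|T^*r_k\|^2,& w_{k+1}&=r_{k+1}+\beta_kw_k,& \sigma_{k+1}&=1+\beta_k\sigma_k .
\end{aligned}\tag{2.1}$$
The variables $w_k$ and $\sigma_k$ serve in [8] to prove monotonicity of the error. Here they provide a time scale. Let $t_0=0$ and $t_{k+1}=t_k+\alpha_k\sigma_k$, and let $x(t)$ be the piecewise linear function with $x(t_k)=x_k$. The norm of $r(t)=y-Tx(t)$ decreases with $t$. The outer update is
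$$a_{n+1}=a_n+x(\bar t_n),\qquad\text{where }\|r(\bar t_n)\|=\rho\Delta_n .\tag{2.2}$$
This is Algorithm 2.1 of [8] with the backtracking step from Section 5 of that paper. The curve $a_n+x(t)$, $0\le t\le\bar t_n$, will be called the $n$th polygon.

Smoothness is measured in a Hilbert scale $\mathcal X_s=\mathcal D(\Lambda^s)$, $\|h\|_s=\|\Lambda^sh\|$, where $\Lambda\ge I$ is selfadjoint. Section 4 also uses such a scale $\mathcal Y_s$ over $\mathcal Y$. Besides the interpolation inequality, the elementary bound
$$\lambda^{s-2b}\le\nu^{-1}\lambda^s+\nu^{s/(2b)-1},\qquad \lambda,\nu>0,\quad s\ge2b>0,\tag{2.3}$$
will be needed. The letters $C,c$ denote positive constants which do not depend on $n$ or $\delta$.

The following picture may help in reading the proofs. By time $t$ the inner iteration has produced frequencies up to $t^{1/(2b)}$. The nonlinearity leaves a quadratically small error there, whose removal may take the time $t^{d/b}$. In one such cycle the logarithm of the error is doubled, while that of the time is multiplied by $d/b$. A threshold two of similar origin occurs in the inverse function theorem of Łojasiewicz and Zehnder [16].

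## 3. Auxiliary results on CGNE.

Let $T$ be bounded and $y\ne0$. There are polynomials $Q_t$ and $P_t=1-\lambda Q_t$, piecewise linear in $t$, with
$$x(t)=Q_t(T^*T)T^*y,\qquad r(t)=P_t(TT^*)y .$$
Let $\pi$ be the spectral measure of $TT^*$ associated with $y$. The polynomials $p_k=P_{t_k}$ are orthogonal with respect to $\lambda\,d\pi$, and have positive interlacing zeros [7, Chap. 2]. They admit no uniform bound on the spectrum. The first lemma circumvents this difficulty: it bounds the velocity of $x(t)$ in an *arbitrary* norm by earlier gradients.

**LEMMA 3.1.** (a) *There are $c_{kj}\ge0$ with $\sum_{j\le k}c_{kj}=1$ such that, for $t_k<t<t_{k+1}$,*
$$\dot x(t)=\sum_{j\le k}c_{kj}T^*r_j,\qquad \dot Q_t=\sum_{j\le k}c_{kj}p_j .\tag{3.1}$$
*In particular, $Q_t(0)=t$ and $\|x(t)\|^2\le2t\|y\|^2$.*

(b) *Let $A$ be any bounded selfadjoint operator in $\mathcal X$, let $h\in\mathcal X$, and define $f_j$ by $T^*r_j=h-Ax_j+f_j$. If an orthogonal projector $E$ commutes with $A$ and $\|AE\|\le\vartheta$, then*
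$$\|E(x(t)-Q_t(A)h)\|\le te^{\vartheta t}\max_{t_j<t}\|Ef_j\| .$$

*Proof.* One has $\dot x=T^*w_k/\sigma_k$, and by (2.1), $w_{k+1}/\sigma_{k+1}$ is a convex combination of $r_{k+1}$ and $w_k/\sigma_k$. The associated polynomials obey the same recursion. This gives (3.1), and $\|x(t)\|^2\le t\|Tx(t)\|\|y\|\le2t\|y\|^2$. In (b), the difference $D(t)=x(t)-Q_t(A)h$ satisfies $\dot D=\sum_jc_{kj}(f_j-AD(t_j))$. Apply Gronwall's inequality to the running maximum of $\|ED\|$. □

The second lemma shows that CGNE does not increase any source norm of the residual. For $\psi=1$ the argument is due to Nemirovskii [19]; Hucker and Reiß [11] extended it to interpolated iterates.

**LEMMA 3.2.** *For $t>0$ all zeros of $P_t$ are positive. Let $\theta$ be the smallest one. If $\psi\ge0$ is nonincreasing, finite on $(0,\infty)$ and $\pi$-integrable, then*
$$\int\psi P_t^2\,d\pi\le\int_{[0,\theta]}\psi(\lambda)e^{-t\lambda}\,d\pi .$$

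*Proof.* Write $P_t=(1-\chi)p_k+\chi p_{k+1}$ with $0<\chi\le1$. If $\chi<1$, the signs of $P_t$ at the zeros of $p_{k+1}$ and at $+\infty$ alternate. Hence $P_t$ always has $k+1$ positive zeros, and their reciprocals add up to $Q_t(0)=t$.

The polynomial $\varphi=P_t/(1-\lambda/\theta)$ is a positive multiple of $p_k$ plus terms of lower degree. By orthogonality, $\int\lambda P_t\varphi\,d\pi\ge0$. The product $P_t\varphi$ is nonnegative below $\theta$ and nonpositive above, so that
$$\int\psi\lambda P_t\varphi\,d\pi\ge\psi(\theta)\int\lambda P_t\varphi\,d\pi\ge0 .$$
Since $P_t^2=P_t\varphi-\lambda P_t\varphi/\theta$, it follows that $\int\psi P_t^2\,d\pi\le\int_{[0,\theta]}\psi P_t\varphi\,d\pi$. On this interval $0\le\varphi\le1$ and $P_t\le e^{-t\lambda}$. □

**LEMMA 3.3.** *Let $\|1_{[0,\vartheta]}(TT^*)y\|\le\rho_1\|y\|$ with $\vartheta>0$ and $\rho_1<\rho$. Then the residual norm $\rho\|y\|$ is reached within $C(\rho,\rho_1)\|T\|\vartheta^{-1/2}$ steps, at a time*
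$$\bar t\le\vartheta^{-1}\log\frac1{\rho^2-\rho_1^2},$$
*and all zeros of $P_{\bar t}$ exceed $\vartheta$.*

*Proof.* Normalize the Chebyshev polynomial for $[\vartheta,\|T\|^2]$ to one at the origin. It is bounded by one on $[0,\vartheta]$, and, for a degree of the stated size, by $(\rho-\rho_1)/2$ on $[\vartheta,\|T\|^2]$. As CGNE minimizes the residual, the first claim follows. Lemma 3.2 with $\psi=1$ gives $\theta>\vartheta$ and $\rho^2\le\rho_1^2+e^{-\bar t\vartheta}$. □

High norms will be allowed to grow along the outer iteration, as follows.

**LEMMA 3.4.** *Let $\kappa,\omega>0$, and let positive numbers $\Theta_n$, $\gamma_n$ satisfy*
$$\Theta_{n+1}\ge(1+c)\Theta_n,\qquad\Theta_0\ge c,\qquad\bar t_n\le C\Theta_n,\qquad\sum\bar t_n\gamma_n\le C .$$
*Let $M\ge0$ be absolutely continuous along the successive polygons, with initial value at most $C\omega$. Suppose that, for every $\eta>0$,*
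$$\dot M\le(\eta/\Theta_n+\gamma_n)M+C_\eta\,\omega\Theta_n^{\kappa-1}$$
*on the $n$th polygon. Then $M\le C'\omega\Theta_n^\kappa$ there.*

*Proof.* The maxima $M_n$ on the polygons satisfy $M_n\le e^{C\eta+\bar t_n\gamma_n}(M_{n-1}+CC_\eta\omega\Theta_n^\kappa)$. Choose $\eta$ with $e^{C\eta}<(1+c)^\kappa$ and sum the geometric series. □

Finally, recall the Davis–Kahan inequality [3]. For bounded $K,\tilde K\ge0$ and $0\le\alpha<\beta$,
$$\|1_{[0,\alpha]}(\tilde K)\,1_{(\beta,\infty)}(K)\|\le\|K-\tilde K\|/(\beta-\alpha).\tag{3.2}$$

## 4. Existence and convergence for exact data.

In this section $\delta=0$, and no solution is assumed to exist. Translate so that $a_0=0$, let $F$ be differentiable in a ball $\mathcal B\subset\mathcal X$ around $0$, and put $K(a)=F'(a)F'(a)^*$.

The following estimates are assumed for all $s\ge0$ and $a,\tilde a\in\mathcal B$, whenever their right-hand sides are finite. For both $G=F'$ and $G=F'^*$,
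$$\|G(a)h\|_{s+b}\le C_s\big(\|h\|_s+\|a\|_s\|h\|\big),\tag{4.1}$$
$$\|(G(a)-G(\tilde a))h\|_s\le C_s\Big(\|a-\tilde a\|_s\|h\|+\|a-\tilde a\|\big(\|h\|_s+\|a\|_s\|h\|\big)\Big).\tag{4.2}$$
Moreover, $K(a)^{-1}y$ exists and
$$\|K(a)^{-1}y\|_s\le C_s\big(\|y\|_{s+2d}+\|a\|_{s+2d}\|y\|\big).\tag{4.3}$$
The null space of $F'(a)$ may be infinite-dimensional and may vary with $a$.

**THEOREM 4.1.** *Assume* (4.1)–(4.3) *with $0<b\le d<2b$. Choose an integer $k>(2d+b)/(2b-d)$, and put $S=2d(k+1)$. If $\omega=\|u-F(0)\|_{S+b}$ is sufficiently small, then the algorithm is well-defined, $\Delta_{n+1}\le\frac{1+\rho}2\Delta_n$, and $a_n$ converges in $\mathcal X_{S/2}$ to a solution $a^\dagger$ of* (1.1) *with $\|a^\dagger\|_{S/2}\le C\omega$. A residual $\Delta$ is reached after $O(\Delta^{-1/(2k)})$ inner steps in total.*

*If, in addition, $u-F(0)$ belongs to every $\mathcal Y_s$, then $a_n$ converges in every $\mathcal X_s$, and the number of inner steps is $O(\Delta^{-\epsilon})$ for every $\epsilon>0$.*

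*Proof.* Let $0<\omega\le1$ and $q=(1+\rho)/2$, and define
$$K_n=K(a_n),\qquad\Psi_n=\|K_n^{-k}y_n\|,\qquad\Theta_n=(\omega/\Delta_n)^{1/k},\qquad\varepsilon_n=\Theta_n^{1/2}\Delta_n=\omega\Theta_n^{1/2-k}.$$
By (4.3), $\Psi_0\le C_0\omega$. Suppose that $a_i\in\mathcal B\cap\mathcal X_S$ and $\Psi_i\le2C_0\omega$ for $i\le n$, and that $\Delta_{i+1}\le q\Delta_i$ for $i<n$. Then the numbers $\Theta_i\ge1$ grow geometrically. The constants in the induction step do not depend on $\omega$.

*Low norms.* For $\vartheta=c/\Theta_n$,
$$\|1_{[0,\vartheta]}(K_n)y_n\|\le\vartheta^k\Psi_n\le\rho\Delta_n/2 .$$
By Lemmas 3.3 and 3.1 the inner iteration ends after at most $C\Theta_n^{1/2}$ steps, with
$$\bar t_n\le C\Theta_n,\qquad\|x(t)\|\le C\varepsilon_n .\tag{4.4}$$
Since $\sum_{i\le n}\varepsilon_i\le C\omega$, the new iterate lies in $\mathcal B$. Write $y_{n+1}=r(\bar t_n)-R_n$ with the Taylor remainder $R_n$. Then $\|R_n\|\le C\varepsilon_n^2\le C\omega\Delta_n$, and therefore $\Delta_{n+1}\le q\Delta_n$ for small $\omega$.

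*High norms.* Let $M$ be $\omega$ plus the running maximum of $\|\cdot\|_S$ along the polygons. The identity
$$r(t)=y_0-\int_0^1F'(\chi a_n)a_n\,d\chi-T_nx(t),$$
together with (4.1) and (3.1), shows inductively that $M$ is finite at every vertex, and that $\|r(t)\|_{S+b}\le CM$. By (4.1) and (2.3), for every $\nu>0$,
$$\|T_n^*r(t)\|_S\le C\big(\|r(t)\|_{S-b}+M\Delta_n\big)\le C(\nu^{-1}+\Delta_n)M+C\nu^{(S-b)/(2b)}\Delta_n .$$
By (3.1) the right-hand side also bounds $\dot M$. Taking for $\nu$ a large multiple of $\Theta_n$, Lemma 3.4 yields
$$M\le C\omega\Theta_n^{\kappa},\qquad\kappa=\frac{S+b}{2b}-k>0 .$$
From now on $M$ denotes the value at the end of the $n$th polygon. Then
$$\varepsilon_nM\le C\omega^2\Theta_n^{-\zeta},\qquad\zeta=\frac{k(2b-d)-d-b}{b}>\frac db .\tag{4.5}$$

*Source norms.* Abbreviate $r=r(\bar t_n)$ and $x=x(\bar t_n)$. Lemma 3.2 with $\psi=\lambda^{-2k}$ gives $\|K_n^{-k}r\|\le\Psi_n$. Hence
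$$\Psi_{n+1}\le\Psi_n+\sum_{j=1}^k\big\|K_{n+1}^{-j}(K_n-K_{n+1})K_n^{j-k-1}r\big\|+\|K_{n+1}^{-k}R_n\| .\tag{4.6}$$
Define $N\ge1$ by $N^S=M/\varepsilon_n$. For $0\le s\le S$, interpolation and (4.2) give
$$\|x\|_s+\|r\|_s\le C\varepsilon_nN^s,\qquad\|a_n\|_s+\|a_{n+1}\|_s\le CN^s,\qquad\|R_n\|_s\le C\varepsilon_n^2N^s .$$
Suppose that $\|h\|_s\le\alpha N^s$ for $0\le s\le s_1$, where $s_1\le S$. By (4.3), an application of $K_n^{-1}$ or $K_{n+1}^{-1}$ replaces $\alpha$ by $C\alpha N^{2d}$ and $s_1$ by $s_1-2d$. By (4.1) and (4.2), an application of $K_n-K_{n+1}$ replaces $\alpha$ by $C\alpha\varepsilon_n$ and preserves $s_1$. Each term of (4.6) contains at most $k+1$ inverses. Consequently,
$$\Psi_{n+1}\le\Psi_n+C\varepsilon_n^2N^S=\Psi_n+C\varepsilon_nM .$$
Summation with (4.5) gives $\Psi_{n+1}\le C_0\omega+C\omega^2\le2C_0\omega$, which completes the induction.

Since $\|a_{n+1}-a_n\|_{S/2}\le C(\varepsilon_nM)^{1/2}$, (4.5) implies convergence in $\mathcal X_{S/2}$ and the bound for the limit. The limit solves (1.1) because $\Delta_n\to0$. The count of inner steps is a geometric sum.

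Now let $y_0$ belong to every $\mathcal Y_s$, and allow the constants to depend on $u$. Keep (4.4), and repeat the estimates of the high norms with $S+2d$ in place of $S$, and of the source norms with $K_n^{-k-1}$ in place of $K_n^{-k}$. This lowers $\zeta$ by $d/b$, so it remains positive. Hence $\|K_n^{-k-1}y_n\|$ is bounded, and Lemma 3.3 gives (4.4) with $k+1$ in place of $k$. No additional smallness has been used. Induction on $k$ proves the remaining assertions. □

The restriction $d<2b$ can be met by the choice of the norm in $\mathcal X$.

**COROLLARY 4.2.** *Let $F$ be a smooth tame map in the sense of* [6]*, defined near $0$, between spaces of smooth sections of vector bundles over a closed Riemannian manifold. Suppose that $F'(a)$ is invertible, and that $F'(a)^{-1}$ and the $L^2$-transposes of $F'(a)$ and $F'(a)^{-1}$ are smooth tame families. Let $\mathcal X=H^m$ with $m$ sufficiently large, and $\mathcal Y=L^2$. Then, for every $u$ in a $C^\infty$-neighborhood of $F(0)$, the algorithm converges in $C^\infty$ to a solution of* (1.1).

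*Proof.* All iterates are smooth, so the hypotheses are needed for smooth arguments only. By [6, Part II, Sect. 2.1] there is an $\ell$ such that each of the four families satisfies
$$\|G(a)h\|_{H^j}\le C_j\big(\|h\|_{H^{j+\ell}}+\|a\|_{H^{j+\ell}}\|h\|_{H^\ell}\big),\qquad j\ge0,$$
for small $\|a\|_{H^\ell}$. Its derivative in $a$ satisfies the corresponding bilinear estimate. By interpolation, $\|h\|_{H^\ell}$ can be replaced by $\|h\|_{L^2}$ after doubling $\ell$.

Let $\Lambda$ generate the Sobolev scale, so that $F'^*=\Lambda^{-2m}F'^t$. Then (4.1) and (4.2) hold with $b=m-\ell$; where negative Sobolev norms occur, use duality at $s=0$ and interpolate. From $K^{-1}=(F'^{-1})^t\Lambda^{2m}F'^{-1}$ and interpolation one obtains (4.3) with $d=m+\ell$. It remains to take $m>3\ell$. □

## 5. Regularization and rates for inexact data.

Now let $F(a^\dagger)=u$, and put $T=F'(a^\dagger)$ and $A=T^*T$. The problem may be overdetermined. For $a=a^\dagger-e$ and $\tilde a=a^\dagger-\tilde e$ in a ball $\mathcal B\subset\mathcal X$ around $a^\dagger$, and for some index $s\ge2b$, assume that
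$$\|F'(a)\|\le L,\qquad\|F'(a)-F'(\tilde a)\|\le L\|a-\tilde a\|,\tag{5.1}$$
$$\|(F'(a)^*F'(\tilde a)-A)h\|_s\le C_s\Big((\|e\|_s+\|\tilde e\|_s)\|h\|+(\|e\|+\|\tilde e\|)\|h\|_s\Big).\tag{5.2}$$
The gain and the loss of derivatives are required at $a^\dagger$ only:
$$\|Ah\|_{2b}\le C\|h\|,\qquad\|Ah\|_s\le C_s\|h\|_{s-2b},\tag{5.3}$$
$$\text{every }h\in\mathcal X_s\text{ has the form }A^{s/(2d)}w\text{ with }\|w\|\le C_s\|h\|_s .\tag{5.4}$$
If $A^{-1}:\mathcal X_{s+2d}\to\mathcal X_s$ is bounded for all $s\ge0$, then (5.4) holds for all $s$, by iteration and interpolation.

These assumptions do not imply a cone condition. On the circle, take $\mathcal X=H^1$, $\mathcal Y=L^2$, $a^\dagger=0$ and $F(a)=(1-\partial_x^2)^{-1}(a+a^2)$. Then (5.1)–(5.4) hold with $b=d=3$. But for $a=\epsilon k^{-1}\cos kx$ the quotient $\|F(a)-F'(0)a\|/\|F(a)\|$ tends to one as $k\to\infty$, however small $\epsilon>0$ is.

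**THEOREM 5.1.** *Assume* (5.1)–(5.4) *with $0<b\le d<2b$ and $s>\max\{4d,\,2bd/(2b-d)\}$.*

(a) *If $\omega=\|a^\dagger-a_0\|_s$ is sufficiently small, the algorithm is well-defined for every $\delta\ge0$. For $\delta>0$ it stops after at most $C(\omega/\delta)^{d/(s+d)}$ inner steps in total, and*
$$\|a^\dagger-a_{n(\delta)}\|\le C\,\omega^{d/(s+d)}\,\delta^{s/(s+d)} .\tag{5.5}$$
*For $\delta=0$ the iterates converge to $a^\dagger$ in $\mathcal X_{s/2}$.*

(b) *Suppose, in addition, that* (5.2)–(5.4) *hold on $\mathcal B$ for all larger indices, and that $a^\dagger-a_0\in\mathcal X_{s'}$ for some $s'>s$. Then the conclusions of* (a) *hold with $s'$ in place of $s$ and with constants depending on $\|a^\dagger-a_0\|_{s'}$. This norm need not be small.*

The order in (5.5) cannot be improved under these hypotheses, as the linear problem $T=\Lambda^{-d}$ shows [5, Sect. 3.2].

The proof requires some notation and two lemmas. Put
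$$e_n=a^\dagger-a_n,\qquad\xi=u^\delta-u,\qquad z_n=Te_n+\xi,$$
so that $\|y_n-z_n\|\le L\|e_n\|^2$. Fix $\eta=\frac14\min\{\rho-1/\tau,\,1-\rho\}$ and $q=\rho+\eta$. For the moment assume that $\Delta_0>\tau\delta$. Then $\delta\le\Delta_0\le C\omega$.

As the noise is not smooth, the high norm has to be truncated. Define
$$|h|=\|\min(\Lambda,N)^sh\|,\qquad N^s=1+\omega/\delta,$$
with $N=\infty$ for $\delta=0$. Let $\Pi=1_{[1,N]}(\Lambda)$. Three properties of this norm will be used.

First, (5.2) remains valid with $|\cdot|$ in place of $\|\cdot\|_s$. To see this, apply it to $\Pi e,\Pi\tilde e,\Pi h$, and estimate the difference by (5.1) and $|\cdot|\le N^s\|\cdot\|$.

Second, apply the two parts of (5.3) to $(I-\Pi)h$ and $\Pi h$, respectively. As $|\cdot|\le N^{s-2b}\|\cdot\|_{2b}$, this gives $|Ah|\le C\|\min(\Lambda,N)^{s-2b}h\|$. By (2.3),
$$|Ah|\le C\nu^{-1}|h|+C\nu^{s/(2b)-1}\|h\|,\qquad\nu>0 .\tag{5.6}$$

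Third, let $E_\vartheta$ and $E'_\vartheta$ be the spectral projectors of $T^*T$ and $TT^*$ for $[0,\vartheta]$. Applying (5.4) to $\Pi h$ yields
$$\|E_\vartheta h\|\le C\big(\vartheta^{s/(2d)}+\delta/\omega\big)|h| .\tag{5.7}$$

With $\bar T_n=\int_0^1F'(a^\dagger-\chi e_n)\,d\chi$ one has $y_n=\bar T_ne_n+\xi$. On the $n$th polygon, therefore,
$$\begin{aligned}T_n^*r(t)&=A(e_n-x(t))+T^*\xi+f(t),\\ f(t)&=(T_n-T)^*\xi+(T_n^*\bar T_n-A)e_n-(T_n^*T_n-A)x(t).\end{aligned}\tag{5.8}$$
Let $\phi_n$ be the maximum of $|f|$ on this polygon. The accumulated effect of the nonlinearity is measured by
$$W_n=\omega+\sum_{i<n}\bar t_i\phi_i .$$
The first lemma states that a rate of convergence controls $W_n$.

**LEMMA 5.2.** *Let $\mu>4$ be any number with $s/(2b)<\mu-1$, and put*
$$\Theta_i=(\omega/\Delta_i)^{2/(\mu+1)},\qquad\varepsilon_i=\Theta_i^{1/2}\Delta_i=\omega\Theta_i^{-\mu/2}.$$
*Suppose that, for $i<n$,*
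$$a_i\in\mathcal B,\qquad\bar t_i\le C_1\Theta_i,\qquad\|e_i\|\le C_1\varepsilon_i,\qquad\Delta_{i+1}\le q\Delta_i .\tag{5.9}$$
*Then $|e_n|\le C\omega\Theta_n^{\mu/2-1}$ and $W_n\le\omega+C\omega^2$, where $C$ depends on $C_1$ and on an upper bound for $\omega$.*

*Proof.* Let $M$ be $\omega$ plus the running maximum of $|a^\dagger-\cdot\,|$ along the polygons. On the $i$th one, $\|x(t)\|\le C\varepsilon_i$ by Lemma 3.1. Since $N^s\delta\le C\omega$ for $\delta>0$,
$$|T^*\xi|\le C\omega,\qquad|f(t)|\le C\varepsilon_iM .$$
Thus (3.1), (5.6) and (5.8) show that $M$ is finite, and that
$$\dot M\le C(\nu^{-1}+\varepsilon_i)M+C\nu^{s/(2b)-1}\varepsilon_i+C\omega .$$
Lemma 3.4 gives $M\le C\omega\Theta_i^\kappa$ with $\kappa=\max\{1,\,s/(2b)-\mu/2\}$. By assumption $\kappa<\mu/2-1$. Hence the terms $\bar t_i\phi_i\le C\omega^2\Theta_i^{1+\kappa-\mu/2}$ add up to at most $C\omega^2$. □

The second lemma works in the opposite direction. Put $\rho_1=1/\tau+3\eta<\rho$. Call an outer step *$\vartheta$-regular* if its inner iteration ends at a time $\bar t\le2\vartheta^{-1}\log(1/(\rho^2-\rho_1^2))$ and all zeros of $P_{\bar t}$ exceed $\vartheta/2$. This property is preserved when $\vartheta$ is decreased.

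**LEMMA 5.3.** (a) *If the steps $0,\dots,n-1$ are $\vartheta$-regular, then, with $V=(\vartheta^{s/(2d)}+\delta/\omega)W_n$,*
$$\|E'_\vartheta z_n\|\le\delta+C\vartheta^{1/2}V,\tag{5.10}$$
$$\|e_n\|\le\vartheta^{-1/2}(\|z_n\|+\delta)+\vartheta^{1/2}\delta\sum_{i<n}\bar t_i+CV .\tag{5.11}$$
(b) *Step $n$ is $\vartheta$-regular if $\Delta_n>\tau\delta$ and*
$$\|E'_\vartheta z_n\|\le\delta+\eta\Delta_n,\qquad\|y_n-z_n\|\le\eta\Delta_n,\qquad4L^2\|e_n\|\le\eta\vartheta .\tag{5.12}$$

*Proof.* (a) Let $P,Q$ be the final polynomials of step $i$. Each linear factor $1-\lambda/\theta$ of $P$ has modulus at most one on $[0,\vartheta]$. Hence $|P|\le1$ there and, by telescoping, $|Q|\le\bar t_i$. Lemma 3.1(b) with $h=T^*z_i$, together with (5.7) and (5.8), gives
$$e_{i+1}=P(A)e_i-Q(A)T^*\xi+D_i,\qquad\|E_\vartheta D_i\|\le C\big(\vartheta^{s/(2d)}+\delta/\omega\big)\bar t_i\phi_i .$$
It follows that $z_{i+1}=P(TT^*)z_i+TD_i$. Apply $E'_\vartheta$ and $E_\vartheta$ to these recursions, sum over $i$, and use (5.7) for $e_0$. This proves (5.10), and bounds $\|E_\vartheta e_n\|$ by the last two terms of (5.11). The remaining part of $e_n$ is at most $\vartheta^{-1/2}\|Te_n\|$ in norm.

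(b) Since $\|T_nT_n^*-TT^*\|\le2L^2\|e_n\|$, (3.2) yields
$$\|1_{[0,\vartheta/2]}(T_nT_n^*)y_n\|\le\|E'_\vartheta y_n\|+\eta\Delta_n\le\rho_1\Delta_n .$$
Now apply Lemma 3.3. □

*Proof of Theorem* 5.1. (a) Let $\mu=s/d$, which is admissible in Lemma 5.2. By (5.4), $\|e_0\|^2\le C\omega\|Te_0\|$. Since $\|Te_0\|\le\Delta_0+\delta+L\|e_0\|^2$, it follows for small $\omega$ that
$$\|Te_0\|\le2(\Delta_0+\delta),\qquad\|y_0-z_0\|\le C\omega(\Delta_0+\delta).\tag{5.13}$$
If $n(\delta)=0$, then (5.5) follows from (5.4), (5.13) and the interpolation inequality.

Otherwise put $\vartheta_n=c_1/\Theta_n$. It will be shown by induction that $\|e_n\|\le C_1\varepsilon_n$ for $n\le n(\delta)$, and that every step $n<n(\delta)$ is $\vartheta_n$-regular with $|\Delta_{n+1}-\rho\Delta_n|\le\eta\Delta_n$. First $c_1$ is fixed, then $C_1$, and then the bound for $\omega$.

Assume these claims for all indices below $n$. Then $\Delta_n\ge\delta$, because $(\rho-\eta)\tau>1$, and Lemma 5.2 gives $W_n\le2\omega$ for small $\omega$. With $\vartheta=\vartheta_n$ and $c_1\le1$, the last term of (5.10) is therefore at most $C\sqrt{c_1}\,\Delta_n$, where $C$ depends on neither $c_1$ nor $C_1$. Fix $c_1$ so that the first inequality of (5.12) holds.

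For $n\ge1$ the previous step provides the preliminary bound
$$\|e_n\|\le\|e_{n-1}\|+(2\bar t_{n-1})^{1/2}\Delta_{n-1}\le C\varepsilon_n .$$
Since $\varepsilon_n^2\le C\omega\Delta_n$, the second inequality of (5.12) holds for small $\omega$. For $n=0$ it follows from (5.13). In particular $\|z_n\|\le2\Delta_n$. Moreover $\sum_{i<n}\bar t_i\le C/\vartheta_n$. Now (5.11) gives $\|e_n\|\le C\varepsilon_n$ with a constant that does not depend on $C_1$; this determines $C_1$.

As $\|e_n\|/\vartheta_n\le C\omega\Theta_n^{1-\mu/2}\le C\omega$, the third inequality of (5.12) holds, too. If $n<n(\delta)$, step $n$ is thus $\vartheta_n$-regular. Its length is at most $C\varepsilon_n\le C\omega$, so $a_{n+1}\in\mathcal B$. Its Taylor remainder is at most $C\varepsilon_n^2\le\eta\Delta_n$. The induction is complete.

For $\delta>0$ the iteration stops, and $\Delta_{n(\delta)}\le\tau\delta$ turns $\|e_n\|\le C_1\varepsilon_n$ into (5.5). By Lemma 3.3, step $n$ takes at most $C\vartheta_n^{-1/2}$ inner steps, and these bounds grow geometrically. For $\delta=0$, Lemma 5.2 gives
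$$\|e_n\|_{s/2}^2\le\|e_n\|\|e_n\|_s\le C\omega^2/\Theta_n\to0 .$$

(b) The map $s\mapsto2b(s/d-1)$ has slope greater than one, and its fixed point is $2bd/(2b-d)$. It therefore suffices to pass from any exponent $\mu\ge s/d$ for which (5.9) is known to $\mu'=s'/d$, where $d\mu<s'<2b(\mu-1)$.

Define $|\cdot|$ and $W_n$ with the index $s'$. The bounds (5.9) persist when $\omega$ is increased to $\|e_0\|_{s'}$. By Lemma 5.2, $W_n$ is bounded uniformly in $n$ and $\delta$. Put $\vartheta_n'=c'\Delta_n^{2/(\mu'+1)}$, with $c'$ so small that the last term of (5.10) is at most $\eta\Delta_n$.

Then every step $n$ is $\vartheta'_n$-regular, by induction. If $\vartheta_n'\le\vartheta_n$, this is known from (a). If $\vartheta'_n>\vartheta_n$, the first inequality of (5.12) follows from (5.10), and the other two are known from (a). In both cases there are at most $C(\vartheta_n')^{-1/2}$ inner steps. Finally, (5.11) gives $\|e_n\|\le C\Delta_n^{\mu'/(\mu'+1)}$ for $n\le n(\delta)$. Hence (5.9) holds for $\mu'$, and the conclusions follow as before. □

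## 6. Sharpness of the factor two.

In the following example an error in one block of coordinates is spread to high frequencies. There it deposits its square in the next block, which is much harder to resolve.

**THEOREM 6.1.** *Let $d>2b>0$ and $3/4\le\rho<1$. There is a quadratic operator $F$ with $F(0)=0$ which satisfies* (5.1)–(5.4) *at $a^\dagger=0$ for all $s\ge2b$, and has the following property. Every neighborhood of $0$ in $\bigcap_s\mathcal X_s$ contains an initial guess for which the iteration with $u^\delta=0$ is well-defined, but*
$$\limsup_{\delta\to0}\ \delta^{-\epsilon}\|a_{n(\delta)}\|=\infty\qquad\text{for every }\epsilon>0 .$$
*For $\delta=0$ the iterates are unbounded in every $\mathcal X_s$, $s>0$.*

*Proof.* Let $\mathcal X=\mathcal Y=\bigoplus_{j\ge2}\mathbb R^j$. Denote by $a^j$ the $j$th block of $a$, by $p_j$ and $z_j$ its first and last coordinate, and by $f_j$ and $l_j$ the corresponding unit vectors. Choose $2<\gamma<d/b$, and put
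$$N_j=\exp(\gamma^j),\qquad v_j=N_j^{-d}.$$
Let $\Lambda$ be diagonal, with entries increasing geometrically from $N_j$ to $N_{j+1}$ in block $j$. Let $B$ have ones on the diagonal, $-1/100$ on the subdiagonal, and zeros elsewhere. Define
$$F^j(a)=v_j\big(Ba^j+p_{j+1}z_j\,l_j\big).$$

Condition (5.1) is clear. Condition (5.2) holds because the quadratic term couples only coordinates with the same eigenvalue of $\Lambda$. Condition (5.4) holds since $v_j^{-1}\le\Lambda^d$ on block $j$. Neighboring eigenvalues of $\Lambda$ have the ratio $N_j^{o(1)}$, and $v_j=N_{j+1}^{-d/\gamma}$ with $d/\gamma>b$. Hence $T$ and $T^*$ gain $b$ derivatives in every $\mathcal X_s$, which gives (5.3).

*Monotonicity.* For small $a$ one has $\frac12v_j\|a^j\|\le\|F^j(a)\|\le\frac32v_j\|a^j\|$, and therefore $\|y_n+T_na_n\|\le2\|a_n\|\Delta_n$. So the inner iteration terminates, by Lemma 3.3 with small $\vartheta$. For $t_i\le t\le\bar t_n$, the orthogonality relations of CGNE give $\langle r(t),r_i\rangle=\langle r(t),y_n\rangle\ge\|r(t)\|^2$. As in [8, Theorem 3.1], (3.1) now yields
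$$\tfrac{d}{dt}\|a_n+x(t)\|^2\le2\big(2\|a_n\|-\rho^2\big)\Delta_n^2<0 .$$
From $\|T_nx\|\le2\Delta_n$ and $\|(T_n-T)x\|\le C\|a_n\|\|Tx\|+C\Delta_n\|x\|$ it follows that $\|Tx\|\le C\Delta_n$. The Taylor remainder is thus at most $C\|a_0\|\Delta_n$, and $\Delta_{n+1}\le\frac{1+\rho}2\Delta_n$.

*The induction hypothesis.* Take $a_0=v_{j_0}^{\,j_0}f_{j_0}$ with $j_0$ large. This vector tends to zero in every $\mathcal X_s$ as $j_0\to\infty$. Put $\zeta_j=e^{-j^2}$. It is claimed that for each $j\ge j_0$ there is an index $n_j$ such that $\varepsilon_j=|p_j(a_{n_j})|$ satisfies
$$v_j^{\,j}\le\varepsilon_j\le\zeta_j,\qquad\|a_{n_j}-p_jf_j\|\le\zeta_j\varepsilon_j,\qquad\Delta_{n_j}\le20v_j\varepsilon_j,\tag{6.1}$$
$$\bar t_n\le v_j^{-2}\quad\text{and}\quad|z_j|\le\zeta_j\varepsilon_j\quad\text{on the polygons with }n<n_j .\tag{6.2}$$
For $j=j_0$ take $n_j=0$. Assume the claim for $j$, and abbreviate $v=v_j$, $v'=v_{j+1}=v^\gamma$, $\varepsilon=\varepsilon_j$. Constants are independent of $j$ and $j_0$. Note that $\log(1/v)\le C^j$, that any fixed positive power of $v$ is $O(e^{-j^3})$, and that $n_j\le Cj\log(1/v)$ because the residuals decrease geometrically.

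Let $n'\le\infty$ be the first $n\ge n_j$ for which the part of $y_n$ in the blocks beyond $j$ exceeds $\Delta_n/10$ in norm. Then
$$\bar t_n\le0.7\,v^{-2}\qquad\text{for }n_j\le n<n' .\tag{6.3}$$
Indeed, let $E$ project onto the blocks up to $j$. The entries $v_iz_i$ which couple the blocks of $T_n$ are $O(\Delta_n)=O(v\varepsilon)$. Hence $K_n=T_nT_n^*$ satisfies $EK_nE\ge0.96v^2E$ and $\|K_n-EK_nE\|\le Cvv'$. By (3.2), Lemma 3.3 applies with $\vartheta=0.9v^2$ and $\rho_1=0.11$. This gives (6.3), since $\rho\ge3/4$.

*Spreading within block $j$.* From step $n_j$ on, all points of the polygons have norm at most $2\varepsilon$. The $j$th block of $T_n^*r(t)$ is therefore
$$-v^2B^*B\,(a_n+x(t))^j+O(v^2\varepsilon^2).$$
Put $\theta_n=v^2\sum_{n_j\le i<n}\bar t_i$. As long as $n\le n'$ and $\theta_n\le2j+1$, Lemmas 3.1(b) and 3.2 give
$$a_n^j=\pm\varepsilon\prod_i(I-\chi_iB^*B)f_j+O(j\zeta_j\varepsilon),\qquad0<\chi_i\le0.7,\quad\sum_i\chi_i=\theta_n .$$
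Each factor is a contraction with nonnegative entries. Its diagonal entries are at least $e^{-2\chi_i}$, and its subdiagonal entries are $\chi_i/100$.

Looking at the first coordinate, one finds $\Delta_n\ge C^{-j}v\varepsilon$. This implies $n-n_j\le Cj$. It also implies $n<n'$, since the later blocks contribute only $O(v'\varepsilon)$ to the residual. Consequently, there is an index $m<n'$ with $m\le n_j+Cj$ and $2j\le\theta_m\le2j+1$.

Divide the factors for $n=m$ into $j-1$ consecutive groups, each with $\sum\chi_i\ge1$. Selecting one subdiagonal entry from each group, in all possible ways, shows that $|z_j(a_m)|\ge C^{-j}\varepsilon$. With (6.1) and the Cauchy–Schwarz inequality,
$$Z_n:=\sum_{i<n}\big(z_j(a_{i+1})-z_j(a_i)\big)^2\ge C^{-j}\varepsilon^2\qquad\text{for }n\ge m .\tag{6.4}$$

*Transfer to block $j+1$.* Let $L_j=\lceil\log^2(1/v)\rceil\le C^j$ and $n''=\min\{n',L_j\}$, so that $n''>m$. By (6.2) and (6.3), the total time up to $n''$ is at most $L_jv^{-2}$. Put $\nu=L_j(v'/v)^2$, and let $M_i$ be the maximal norm of block $i$ on the polygons with $0\le n<n''$.

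For $i>j$, block $i$ starts at zero, and the $i$th block of $r(t)$ is $O(v_iM_i)$. By (3.1), these residual components move $a^i$ by at most $C\nu M_i$ in total. The only other component acting on $a^i$ is the last one of block $i-1$, and this is also the only one acting on $z_{i-1}$. Within each outer step it changes $p_i$ by
$$\frac{z_{i-1}(a_n)}{1+p_i(a_n)}\times(\text{the change of }z_{i-1}).\tag{6.5}$$
It follows that $M_i\le CL_j\max z_{i-1}^2$, and that all coordinates of block $i$ except the first are $O(\nu M_i)$ in norm. Thus
$$M_{j+1}\le CL_j\varepsilon^2,\qquad M_{i+1}\le CL_j\nu^2M_i^2\quad(i>j).\tag{6.6}$$
Summing (6.5) for $i=j+1$ gives
$$p_{j+1}(a_n)=\tfrac12z_j(a_n)^2-\tfrac12Z_n+O\big((\nu+L_j\varepsilon^2)L_j\varepsilon^2\big),\qquad n\le n''.\tag{6.7}$$
The error term is negligible against (6.4).

Suppose that $n'>L_j$. At $n=L_j$ the residual is then at most $\exp(-c\log^2(1/v))$. Since $|z_j|\le2\Delta_n/v$, $|p_{j+1}|\le2\Delta_n/v'$ and $\varepsilon\ge v^j$, this contradicts (6.4) and (6.7). Hence $n''=n'$.

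At $n_{j+1}:=n'$ one has $\Delta_{n'}\le Cv'L_j\varepsilon^2$, so the blocks up to $j$ have norm at most $C(v'/v)L_j\varepsilon^2$. By (6.4) and (6.7),
$$C^{-j}\varepsilon_j^2\le\varepsilon_{j+1}\le C^j\varepsilon_j^2 .\tag{6.8}$$
Both the remaining part of $a_{n'}$ and the maximum of $|z_{j+1}|$ so far are bounded by $\varepsilon_{j+1}$ times a positive power of $v$. Together with (6.3) and the definition of $n'$, this proves (6.1) and (6.2) for $j+1$.

*Conclusion.* By (6.8), $\log(1/\varepsilon_j)=O(2^j)$, whereas $\log(1/\Delta_{n_j})\ge d\gamma^j-3$. For $\delta=\Delta_{n_j}/\tau$ the algorithm stops at $n_j$ with an error of at least $\varepsilon_j=\delta^{o(1)}$. Moreover, $\|a_{n_j}\|_s\ge N_j^s\varepsilon_j\to\infty$. □

## 7. Application to ground water flow.

Consider (1.2) on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with $g\ne0$ and $\int u=0$. The head does not change when $a$ is multiplied by a constant, so the mean of $a$ is included in the data:
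$$F(a)=\Big(u,\int a\Big),\qquad\mathcal X_s=H^{m+s}(\mathbb T^2),\qquad\mathcal Y=L^2(\mathbb T^2)\times\mathbb R .$$
Here $m>1$, which is the condition for $\mathcal X\subset L^\infty$, and $\Lambda=(I-\nabla^2)^{1/2}$. Let $a^\dagger$ be smooth and positive, with head $U$ and mean flux $J=\int a^\dagger\nabla U$.

**THEOREM 7.1.** *Suppose that $1\le\beta<m$ and*
$$|J\cdot k|\ge c|k|^{-\beta}\qquad\text{for all }k\in\mathbb Z^2\setminus\{0\}.\tag{7.1}$$
*Then both parts of Theorem* 5.1 *apply, with $b=m+1$ and $d=m+2+\beta$. The exponent of $\delta$ in* (5.5) *cannot be replaced by one larger than $s/(s+m+3)$.*

*In particular, for every $m>1$ and almost every $g$, all $a_0$ in a $C^\infty$-neighborhood of $a^\dagger$ give*
$$\|a^\dagger-a_{n(\delta)}\|_{H^m}=O(\delta^{1-\epsilon})$$
*after $O(\delta^{-\epsilon})$ elliptic solves, for every $\epsilon>0$.*

*Proof.* Let $\mathcal L_a=-\operatorname{div}a\nabla$, inverted on functions with mean zero, and $\Gamma_a=\nabla\mathcal L_a^{-1}\operatorname{div}$. Then
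$$\nabla U_a=g+\Gamma_a(ag),\qquad F'(a)h=\Big(\mathcal L_a^{-1}\operatorname{div}(h\nabla U_a),\int h\Big).$$

*Tame estimates.* Let $r\ge m$ and $0<\theta<\min\{1,m-1\}$. With $\langle k\rangle$ the symbol of $\Lambda$,
$$|\langle k\rangle^r-\langle l\rangle^r|\le C_r\big(\langle k-l\rangle^\theta\langle l\rangle^{r-\theta}+\langle k-l\rangle^r\big).$$
Young's inequality for Fourier coefficients therefore gives
$$\|[\Lambda^r,a]f\|_{L^2}\le C_r\big(\|a\|_{H^m}\|f\|_{H^{r-\theta}}+\|a\|_{H^r}\|f\|_{H^{m-\theta}}\big).$$
Insert this into the energy estimate and absorb the lower norms by interpolation, first for $r=m$ and then in general. On a fixed ball of uniformly positive coefficients one obtains
$$\|\Gamma_af\|_{H^r}\le C_r\big(\|f\|_{H^r}+\|a\|_{H^r}\|f\|_{H^m}\big).$$
The operator $F'(a)^*F'(\tilde a)$ is built from $\Gamma_a$, $\Gamma_{\tilde a}$, multiplications, and fixed bounded Fourier multipliers. Thus (5.1) and (5.2) follow from $\Gamma_a-\Gamma_{\tilde a}=\Gamma_a(a-\tilde a)\Gamma_{\tilde a}$ and the product inequality
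$$\|fh\|_{H^r}\le C_r\big(\|f\|_{H^r}\|h\|_{H^m}+\|f\|_{H^m}\|h\|_{H^r}\big).$$

*Gain.* The vector field $D=a^\dagger\nabla U\cdot\nabla$ is divergence free, and $\operatorname{div}(h\nabla U)=D(h/a^\dagger)$. With $\mathcal L=\mathcal L_{a^\dagger}$,
$$\Lambda^{2m}Ah=-\frac1{a^\dagger}D\mathcal L^{-2}D\frac h{a^\dagger}+\int h .\tag{7.2}$$
The right-hand side gains two derivatives, so (5.3) holds with $b=m+1$.

*Loss.* The critical points of a nonconstant solution of (1.2) are isolated and have negative index [10]. On the torus the indices add up to zero, so $\nabla U$ has no zeros; compare [1]. Let $\tilde U$ be the stream function of $a^\dagger\nabla U$. The map $(U,\tilde U)$ has the Jacobian $a^\dagger|\nabla U|^2>0$. It is the sum of a periodic map and a linear map $G$ with determinant $g\cdot J>0$. Hence $X=G^{-1}(U,\tilde U)$ defines a local diffeomorphism of the torus of degree one, that is, a diffeomorphism.

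In these coordinates,
$$D=\frac{a^\dagger|\nabla U|^2}{g\cdot J}\,J\cdot\nabla_X,\qquad dX=\frac{a^\dagger|\nabla U|^2}{g\cdot J}\,dx .$$
By (7.1) and Fourier expansion, the null space of $D$ consists of the constants, and $D$ is invertible on functions with mean zero, with a loss of $\beta$ derivatives. By (7.2), the equation $\Lambda^{2m}Ah=f$ has the unique solution
$$h=-a^\dagger D^{-1}\mathcal L^2D^{-1}\big(a^\dagger(f-c_f)\big)+c'_fa^\dagger,\qquad c_f=\frac{\int a^\dagger f}{\int a^\dagger},$$
where $c_f'$ is determined by $\int h=c_f$. Thus $A^{-1}$ loses $2(m+2+\beta)$ derivatives, and (5.4) follows. The condition $d<2b$ is exactly $\beta<m$.

The map $g\mapsto J$ is linear and positive definite. For almost every $g$, therefore, (7.1) holds with every $\beta>1$. Each outer or inner step requires a bounded number of elliptic solves.

*The exponent.* By Dirichlet's theorem, $|J\cdot k|\le C/|k|$ for infinitely many $k$. Put $h=c|k|^{-s-m}a^\dagger\cos(2\pi k\cdot X)$ with a small fixed $c$. Then $\|h\|_s$ is small, $\|h\|$ is of the order $|k|^{-s}$, and
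$$\|F(a^\dagger-h)-F(a^\dagger)\|\le\|Th\|+L\|h\|^2\le C|k|^{-s-m-3}=:\delta .$$
For $a_0=a^\dagger-h$ and $u^\delta=F(a_0)$ the algorithm stops at once, with an error of the order $\delta^{s/(s+m+3)}$. □

It is essential here that (5.4) is required at $a^\dagger$ only. If $J\cdot k=0$ for some $k\ne0$, then $F'(a)$ annihilates every function $a\,\varphi(k\cdot X)$ with mean zero. The direction of $J$ is analytic along segments of positive coefficients, and it differs between a constant and a suitably layered medium. It is therefore rational for smooth coefficients arbitrarily close to $a^\dagger$.

## 8. Concluding remarks.

In the setting of Corollary 4.2, with $m$ large, an interpolation argument in the manner of Stefanov and Uhlmann [21] also yields (1.3). Convergence in $\mathcal X$ could then be deduced from [8], once a nearby solution is known to exist. That route gives neither the existence of the solution, nor convergence in higher norms, nor the rates obtained here.

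The results have several limitations. The smoothness thresholds are large and have not been optimized. The case $d=2b$ is left open. Theorem 6.1 concerns the hypotheses of Section 5, and no sharpness is claimed for Theorem 4.1. On domains with boundary, (5.4) involves compatibility conditions which the nonlinearity need not preserve; such problems have not been treated.

The backtracking step was introduced in [8] to make the iterates depend continuously on the data. In the present analysis it has a second function. It keeps the final inner residual from falling below $\rho\Delta_n$, which bounds the time $\bar t_n$ in Lemma 3.3 and with it the frequencies that one Newton step can produce.
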